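# Collision Sampling for Batches of Diamonds in Nonnegative Matrix Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given nonnegative matrices $A$ and $B$ with $N$ nonzeros, diamond sampling draws an entry of $C=A^TB$ with probability proportional to its square. It proposes three-paths and keeps those that close into four-cycles. If a fraction $\kappa$ close, then $s$ samples cost $s/\kappa$ trials. We ask whether this cost is necessary. We give a sampler with expected time $\tilde O(N+s/\sqrt\kappa+\min\{s/\kappa,\rho\sqrt s\})$, where $\rho=\|C\|_1/\|C\|_2$. Its whole output is within total variation distance $\delta$ of $s$ independent diamonds, and the time is logarithmic in $1/\delta$. For algorithms that see only wedge endpoints and closure outcomes, the sampling cost is worst-case optimal up to logarithms when $\kappa\rho^2\ge1$. In that model, zero error requires $\Omega(s/\kappa)$ operations when $\kappa\rho\ge1$ and $s$ is large. As an application, we draw $s$ independent uniform four-cycles from any $N$-edge graph, up to error $\delta$, in expected time $\tilde O(N^{4/3}+N^{1/2}s^{2/3}+s)$.

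## I. Introduction

Random pairs of similar items are a basic tool in recommendation, link prediction and motif analysis. Ballard, Kolda, Pinar and Seshadhri [1] introduced diamond sampling, which selects a pair of vectors with probability proportional to its squared dot product. The method draws a three-path in the tripartite graph of the input and checks whether a fourth edge closes it. The closure rates in their experiments range from 100% down to 1.4%, and on sparse inputs the rate can be polynomially small. We study how much of the work spent on open paths can be avoided.

**Defn. 1 (Batch diamond sampling).** Let $A\in\mathbb R^{d\times m}$ and $B\in\mathbb R^{d\times n}$ be nonnegative, with $C=A^TB\ne0$. A *diamond* is a tuple $(k',i,k,j)$, possibly with $k=k'$, of weight $a_{ki}b_{kj}a_{k'i}b_{k'j}$. Given $s\ge1$ and $\delta\in[0,1/2]$, output $s$ diamonds whose joint law is within total variation distance $\delta$ of $s$ independent draws proportional to weight.

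The pair $(i,j)$ of such a draw has probability $c_{ij}^2/\|C\|_2^2$, where matrix norms are entrywise. The error bound covers the entire batch, so any analysis that assumes independent samples loses at most $\delta$ in probability.

Scale $B$ so that its largest entry is 1. Two parameters govern the problem:
$$\kappa=\frac{\|C\|_2^2}{\sum_{i,j}\|\vec a_i\|_1\,c_{ij}},\qquad \rho=\frac{\|C\|_1}{\|C\|_2}.$$
The denominator of the *closure rate* $\kappa$ is the three-path weight $\|W\|_1$ of [1]. The *collision scale* $\rho$ is, up to a constant, the number of random wedges $(i,k,j)$ drawn before two share their endpoints.

### A. Difficulties with previous art

Wedge sampling, due to Cohen and Lewis [2], draws $(i,j)$ proportionally to $c_{ij}$ and never rejects. A diamond trial is a reweighted wedge followed by a closure test, as Lorenzen and Pham [3] observed for inner product search. Diamond sampling, the path sampling it builds on [4], and general join samplers [5], [6] all repeat independent trials. Their cost per sample does not fall as the batch grows.

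One can avoid rejection by listing all wedges, which amounts to computing $C$. For graphs, degree ordering lists enough wedges to represent every four-cycle in $O(N^{3/2})$ time [7]. All $F$ four-cycles can also be listed in $\tilde O(N^{4/3}+F)$ time [8], [9]. These costs are paid in full however few samples are wanted.

The closest black-box result [10] concerns one exact sample from an integer power of an unknown distribution, at the scale of the first collision. Repeating it on wedges would cost order $s\rho$. Bhattacharjee et al. [11] sample squared entries of a positive semidefinite matrix by rejection, and show that batching does not help in their entry-query model. Batching does help for sampling edges with sublinear queries [12].

### B. The collision approach

Two wedges with the same endpoints form a diamond. This birthday effect is a familiar way to find four-cycles (see, e.g., [13]). However, the collisions in a pool of wedges are dependent, since a pair that is hit $z$ times yields about $z^2$ of them.

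We remove the dependence with an acceptance step in the spirit of a Bernoulli factory [14]. One pool of wedges then serves all pairs at once, except those with large dot products. Those pairs are exactly the ones on which closure tests often succeed. Balancing the two methods puts the boundary at closure probability $\sqrt\kappa$.

### C. Our contributions

**Collision sampling:** For $\delta>0$, we solve the problem in expected time $\tilde O(N+s/\sqrt\kappa+\min\{s/\kappa,\rho\sqrt s\})$ (Theorem 5). After preprocessing, and once $s\ge\kappa\rho^2$, each diamond costs $\tilde O(1/\sqrt\kappa)$ instead of $1/\kappa$.

**Lower bounds:** We consider algorithms that see only wedge endpoints and closure outcomes. For these, both sampling terms are necessary in the worst case when $\kappa\rho^2\ge1$ (Theorem 6). If $\kappa\rho\ge1$ and $s$ is large, no such algorithm with zero error beats the sampler of [1] by more than a constant factor (Theorem 7). The speedup thus depends on permitting a small error.

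**Application to four-cycles:** In any graph with $N$ edges and a four-cycle, we draw $s$ independent uniform four-cycles, up to error $\delta$, in expected time $\tilde O(N^{4/3}+N^{1/2}s^{2/3}+s)$ (Theorem 10). The best bound we can obtain from listing and rejection has $Ns^{1/3}$ as its middle term. Within the classical $N^{4/3}$ time for finding one four-cycle [15], the number of samples rises from $N$ to $N^{5/4}$, ignoring logarithms.

## II. Preliminaries and notation

Let $N=\mathrm{nnz}(A)+\mathrm{nnz}(B)$. The notation $\tilde O$ hides factors polylogarithmic in $N$, $s$, $1/\kappa$ and $1/\delta$. We assume unit-cost arithmetic, uniform random reals and expected constant-time hashing.

A *wedge system* is a finite set of pairs $x$. Each has a set $\Omega_x$ of weighted wedges, of total weight $c_x$, and a known positive bound $\Delta_x\ge c_x$. A diamond of $x$ is an ordered pair of wedges from $\Omega_x$, weighted by the product of their weights. Put
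$$S_1=\sum_x c_x,\quad S_2=\sum_x c_x^2,\quad P=\sum_x\Delta_xc_x,$$
$$\kappa=S_2/P\le1,\qquad \rho=S_1/\sqrt{S_2}.$$
We require that $S_1$ and $P$ be known, and that three operations take constant expected time.

- A *draw* returns a wedge with probability proportional to its weight.
- A *biased draw* returns a wedge with probability proportional to $\Delta_x$ times its weight.
- A *test* of $x$ returns each wedge of $\Omega_x$ with probability its weight divided by $\Delta_x$, and otherwise fails.

A *plain trial* is a biased draw followed by a test of the pair drawn. It yields each diamond with probability its weight divided by $P$.

For matrices, take $x=(i,j)$ and $\Delta_x=\|\vec a_i\|_1$, and give wedge $(i,k,j)$ weight $a_{ki}b_{kj}$. A draw picks $(k,i)$ proportionally to $a_{ki}\|b_{k*}\|_1$, and then $j$ proportionally to $b_{kj}$. A biased draw includes the factor $\|\vec a_i\|_1$ in the first step. A test picks $k'$ proportionally to $a_{k'i}$ and succeeds with probability $b_{k'j}$. Alias tables [16] support all three after $O(N)$ preprocessing. On binary inputs, a plain trial is one iteration of diamond sampling.

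An *$\ell$-sample* of $x$ is a Poisson process on $\Omega_x$ with intensity $\ell$ times weight. The successes among $\mathrm{Poi}(\ell\Delta_x)$ tests of $x$ form an $\ell$-sample. We write $\Pi(\sigma)$ for the Poisson process on diamonds with intensity $\sigma$ times weight.

We use Poisson thinning and superposition freely. For $Z\sim\mathrm{Poi}(\mu)$ and an integer $r\ge1$,
$$\Pr[Z\ge r]\le\frac{\mu^r}{r!}\le\Big(\frac{e\mu}{r}\Big)^r,\qquad \Pr[Z\le\mu/2]\le e^{-\mu/8}.\tag{1}$$
Distance between random objects always means total variation distance.

## III. Collision sampling

We first approximate $\Pi(\sigma)$ for a given $\sigma$, and then search for the right $\sigma$. An integer $L\ge1$ controls the error.

### A. A single pair

An $\ell$-sample of $x$ contains $\ell c_x$ wedges on average, and we want $\sigma c_x^2$ diamonds. Each wedge should therefore be accepted with probability $\sigma c_x/\ell$, although $c_x$ is unknown. We obtain this probability from a second sample, cut into disjoint windows.

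**Algorithm 1: Match.** *Given independent $\ell$-samples $U=(u_1,u_2,\dots)$ and $V$ of $x$.*

1. Set $w=\sigma L/\ell$ and $M=\lfloor\ell/w\rfloor$.
2. Give each wedge of $V$ a uniform time in $[0,\ell)$. Window $r$ holds the $Z_r$ wedges with times in $[(r-1)w,rw)$.
3. For $r=1,\dots,\min\{|U|,M\}$: with probability $\min\{Z_r/L,1\}$, output the diamond formed by $u_r$ and a uniform member of window $r$.

Only nonempty windows are stored, so the expected time is $O(1+|U|+|V|)$.

### B. All pairs

For a parameter $\eta>0$, let
$$\lambda_x=L\,(8\sqrt\sigma+\sigma\eta\Delta_x).$$
A *pool* consists of $\mathrm{Poi}(8L\sqrt\sigma S_1)$ draws and $\mathrm{Poi}(L\sigma\eta P)$ biased draws. It contains independent $\lambda_x$-samples of all pairs $x$. A pilot pool identifies the pairs that need longer samples.

**Algorithm 2: Round.** *Given $\sigma$, $\eta$ and $L$.*

1. Generate three independent pools. Let $Y_x$ count the wedges of $x$ in the first.
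2. Set $\ell_x=\max\{\lambda_x,\ 16L\sigma Y_x/\lambda_x\}$. Call $x$ *heavy* if $\ell_x>\lambda_x$.
3. For each heavy $x$, generate two fresh $\ell_x$-samples by tests, and run Match on them.
4. For every other $x$, run Match on its samples in the second and third pools.

Pairs that occur in no pool produce no output and are never touched.

### C. Unknown closure rate

**Algorithm 3: Collision sampling.** *Given $s$ and $\delta>0$. For $r=0,1,2,\dots$:*

1. Set $\sigma=2^rs/P$, $\eta=2^{-r/2}$ and $L=\lceil\ln(48\cdot4^rs/\delta)\rceil$.
2. If $\sigma P\le\sqrt\sigma S_1$, collect the diamonds from $\mathrm{Poi}(\sigma P)$ plain trials. Otherwise collect those from Round.
3. If this round has at least $s$ diamonds, shuffle them, return the first $s$, and stop.

We write $\sigma_r$ and $L_r$ for the values in round $r$.

## IV. Analysis of collision sampling

We first bound the distance from the ideal process, and then the running time.

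### A. Distribution

**Lemma 1.** *If $\ell\ge8L\max\{\sqrt\sigma,\sigma c_x\}$, the output of Match is within distance $2\sigma c_x^2e^{-L}$ of the restriction of $\Pi(\sigma)$ to the diamonds of $x$.*

*Proof.* Write $c=c_x>0$ and $\nu=wc=\sigma Lc/\ell$. The hypothesis gives
$$\nu\le1/8,\qquad \nu^2\le\sigma c^2/64,\qquad \ell/w\ge64L.$$

Suppose first that $V$ is extended to all positive times, so that windows never run out. The $Z_r$ are then independent $\mathrm{Poi}(\nu)$ variables, independent of $U$. Each $u_r$ is accepted independently with probability $\alpha=\mathbb E[\min\{Z_1,L\}]/L$. Its partner is an independent wedge of $\Omega_x$, distributed proportionally to weight. The output is thus a Poisson process on the diamonds of $x$, with intensity $\ell\alpha/c$ times weight.

If $\alpha$ were $\nu/L$, this factor would be exactly $\sigma$. By (1),
$$0\le\frac\nu L-\alpha\le\frac{\mathbb E[Z_1\mathbf 1_{Z_1>L}]}{L}=\frac\nu L\Pr[Z_1\ge L]\le\frac\nu L\,8^{-L}.$$
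We can therefore obtain the ideal process by adding an independent Poisson process of total mean at most $\sigma c^28^{-L}$. This bounds the distance between the two.

The actual algorithm differs from the extended one only if $|U|\ge r:=M+1$. Since $r>\ell/w$, we have $\mathbb E|U|/r<\nu$ and $r>64L$. Also $e\nu<1/e$. By (1), the probability of this event is at most
$$(e\nu)^r\le e^2\nu^2e^{-(r-2)}\le\sigma c^2e^{-L}.\qquad\square$$

**Lemma 2.** *The output of Round is within distance $3\sigma S_2e^{-L}$ of $\Pi(\sigma)$.*

*Proof.* Always $\ell_x\ge8L\sqrt\sigma$. Call $x$ *bad* if $\ell_x<8L\sigma c_x$. This requires both $\lambda_x<8L\sigma c_x$ and $Y_x<\lambda_xc_x/2$.

The first inequality implies $\sigma c_x^2>1$, and hence $\mathbb EY_x=\lambda_xc_x>8L$. By (1), $x$ is bad with probability at most $e^{-L}\le\sigma c_x^2e^{-L}$. So some pair is bad with probability at most $\sigma S_2e^{-L}$.

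Condition on a pilot pool with no bad pair. The calls to Match are then independent, and each satisfies Lemma 1. Summing their errors gives the claim. $\square$

The next lemma allows some diamonds to be discarded, which we need in Section VI.

**Lemma 3.** *Let $\mathcal T$ be a set of diamonds with at least half the total weight. Suppose the rounds are independent and round $r$ is within distance $2^{-r}\delta/8$ of $\Pi(\sigma_r)$. Discard diamonds outside $\mathcal T$ before step 3 of Algorithm 3. Then the output is within distance $\delta$ of $s$ independent weighted draws from $\mathcal T$.*

*Moreover, let $r^*$ be the first index with $2^{r^*}\kappa\ge32$. For $j\ge0$, round $r^*+j$ is executed with probability at most $4^{-j}$.*

*Proof.* Replacing every round by $\Pi(\sigma_r)$ changes the output law by at most $\delta/4$. In the ideal process, the retained diamonds are independent weighted draws given their numbers. The stopping rule depends only on those numbers. This proves the first claim.

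For $r\ge r^*$, the ideal round retains a Poisson number of diamonds with mean at least $\sigma_rS_2/2\ge16s$. By (1), the real round fails to stop with probability at most $e^{-2}+\delta/8<1/4$. $\square$

### B. Running time

**Lemma 4.** *Round takes expected time $O\big(1+L(\sqrt\sigma S_1+\sigma\eta P+\sigma S_2/\eta)\big)$.*

*Proof.* The first two terms inside the parentheses pay for the pools. It remains to count tests.

If $x$ is heavy, then $Y_x>\lambda_x^2/(16L\sigma)\ge4$, so $Y_x^2\le2Y_x(Y_x-1)$. Hence
$$\ell_x\mathbf 1_{x\text{ heavy}}\le\frac{\ell_x^2}{\lambda_x}\mathbf 1_{x\text{ heavy}}\le\frac{512L^2\sigma^2\,Y_x(Y_x-1)}{\lambda_x^3}.$$
We have $\mathbb E[Y_x(Y_x-1)]=\lambda_x^2c_x^2$ and $\lambda_x\ge L\sigma\eta\Delta_x$. The expected number of tests of $x$ is therefore
$$2\Delta_x\,\mathbb E[\ell_x\mathbf 1_{x\text{ heavy}}]\le1024\,L\sigma c_x^2/\eta.$$
Summing over $x$ gives the third term. $\square$

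**Theorem 5.** *For nonnegative $A,B$ and $\delta\in(0,1/2]$, collision sampling solves batch diamond sampling in expected time*
$$O\!\left(N+\log\frac{s}{\kappa\delta}\cdot\Big(\frac{s}{\sqrt\kappa}+\min\Big\{\frac s\kappa,\ \rho\sqrt s\Big\}\Big)\right).$$
*It does not need to know $\kappa$ or $\rho$.*

*Proof.* A round of plain trials is distributed exactly as $\Pi(\sigma_r)$. For the other rounds, Lemma 2 and $S_2\le P$ give error at most $3\cdot2^rs\,e^{-L_r}\le2^{-r}\delta/16$. Lemma 3, with $\mathcal T$ the set of all diamonds, proves correctness.

Put $y=2^r\kappa=\sigma_rS_2/s$. In round $r$,
$$\sigma P=sy/\kappa,\qquad \sqrt\sigma S_1=\rho\sqrt{sy},$$
$$\sigma\eta P=s\sqrt{y/\kappa},\qquad \sigma S_2/\eta=sy\sqrt{y/\kappa}.$$
By Lemma 4 and the choice in step 2, the round has expected cost
$$O\Big(L_r\Big(\min\{sy/\kappa,\rho\sqrt{sy}\}+s(y^{1/2}+y^{3/2})/\sqrt\kappa\Big)\Big).$$
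The expression multiplying $L_r$ grows by a factor between $2^{1/2}$ and $2^{3/2}$ per round. At round $r^*$ we have $y<64$ and $L_r=O(\log(s/\kappa\delta))$, so the rounds up to $r^*$ meet the stated bound. Round $r^*+j$ costs $O((1+j)2^{3j/2})$ times that bound and is executed with probability at most $4^{-j}$. These contributions form a convergent series. $\square$

To interpret the bound, let $A=B$ be the adjacency matrix of a $q$-regular graph on $n$ vertices in which distinct vertices have $O(1)$ common neighbors. Then $\kappa=\Theta(1/q)$ and $\rho=\Theta(q\sqrt n)$. For $s=nq$, plain trials and wedge listing both cost $\Theta(nq^2)$. Collision sampling costs $\tilde O(nq^{3/2})$.

The gain is asymptotic, and it concerns sampling rather than top-$t$ search. Hitting an entry of size $\tau$ takes about $s=S_2/\tau^2$ diamonds. At that point $\rho\sqrt s=S_1/\tau$, which is already the cost of wedge sampling.

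## V. Lower bounds

A *probe algorithm* knows the dimensions, the $\Delta_x$, $S_1$ and $P$. It otherwise accesses the input only through draws, biased draws and tests, which we call probes. A draw of either kind reveals only the pair $x$, and a test reveals only success or failure. The algorithm need only output the pairs of its diamonds.

Wedge sampling, plain trials and Algorithm 3 all fit this model, since none bases a decision on a middle index. The bounds below count probes, and they do not apply to algorithms that read the input freely.

Our hard inputs have $m=1$, an all-ones column $\vec a_1$, and binary $B$. Let $\theta_j$ be the fraction of ones in column $j$ of $B$, and put $\omega=\sum_j\theta_j$ and $D=\sum_j\theta_j^2$. A draw returns $j$ with probability $\theta_j/\omega$, and a test of $j$ succeeds with probability $\theta_j$. The target probability of $j$ is $\theta_j^2/D$. Moreover,
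$$\kappa=D/\omega,\qquad \omega=\kappa\rho^2,\qquad D=\kappa^2\rho^2.$$
Every rational $\theta\in[0,1]^n$ is realizable. We take $d$ to be a common denominator of all the vectors being compared.

### A. Constant error

We use a standard consequence of the chain rule for Kullback–Leibler (KL) divergence. Suppose an adaptive procedure distinguishes two hypotheses with error at most $1/5$ under each, and every observation has conditional divergence at most $\beta$. Then its expected number of observations under the first hypothesis is at least $(3/5)\ln4/\beta$. We bound KL divergence by $\chi^2$ divergence.

**Theorem 6.** *Let $\kappa\in\{1/4,1/16,\dots\}$, $\kappa\rho^2\ge1$ and $s\ge2^{13}$. Every probe algorithm with error at most $1/10$ on all inputs makes*
$$\Omega\big(s/\sqrt\kappa+\min\{s/\kappa,\rho\sqrt s\}\big)$$
*expected probes on some input with closure rate $\Theta(\kappa)$ and collision scale $\Theta(\rho)$. The implied constants are absolute.*

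*Proof.* Choose $\varepsilon$ to be a power of $1/2$ with $128\le\varepsilon^2s<512$, so that $\varepsilon\le1/4$. Each construction below has two distinguished groups of columns. Score an output $+1$ if it lies in the first group, $-1$ if it lies in the second, and 0 otherwise. By Hoeffding's inequality, if the mean score has magnitude at least $\mu$, the total of $s$ independent scores has the wrong sign or vanishes with probability at most $e^{-s\mu^2/2}$.

*The term $s/\sqrt\kappa$.* Let $h=\lceil\kappa\rho^2\rceil$. Take $h$ columns of value $\sqrt\kappa(1+\varepsilon)$, $h$ columns of value $\sqrt\kappa(1-\varepsilon)$, and $h/\kappa$ columns of value $\kappa$. The second hypothesis exchanges the first two groups. In both cases $h\le\omega\le2h$ and $3h\kappa\le D\le4h\kappa$, so the parameters are as required.

The mean score has magnitude $4\varepsilon h\kappa/D\ge\varepsilon$, and its sign identifies the hypothesis. The algorithm therefore distinguishes the two with error at most $1/10+e^{-64}<1/5$.

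The $\chi^2$ divergences of a draw and of a test are at most
$$\frac{2h\cdot4\varepsilon^2\kappa}{h\sqrt\kappa/2}=16\varepsilon^2\sqrt\kappa\qquad\text{and}\qquad\frac{4\varepsilon^2\kappa}{(\sqrt\kappa/2)(1/4)}=32\varepsilon^2\sqrt\kappa,$$
respectively. Hence $\Omega(s/\sqrt\kappa)$ expected probes are needed.

*The other term.* If $s\ge\kappa\rho^2$, then $\rho\sqrt s\le s/\sqrt\kappa$ and we are done. Otherwise let $M=\lceil\rho^2\rceil\ge s$. Take two groups of $M$ blocks, with two columns per block. A *balanced* block has values $(\kappa,\kappa)$. A *lopsided* block has values $(2\kappa,0)$ or $(0,2\kappa)$, with equal probability.

Under the first hypothesis, blocks are independently lopsided with probability $1/2+\varepsilon$ in group one and $1/2-\varepsilon$ in group two. The second hypothesis exchanges the groups. Every resulting input has $\omega=4\kappa M$ and $4\kappa^2M\le D\le8\kappa^2M$, as required.

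By Hoeffding's inequality, the favored group has at least $\varepsilon M$ more lopsided blocks, except with probability $e^{-\varepsilon^2M}\le e^{-128}$. The mean score then has the correct sign and magnitude at least $\varepsilon/4$.

Suppose the expected number of probes is at most $T$ on all these inputs. Stop the algorithm after $T'=\lfloor50T\rfloor$ probes. It still distinguishes the hypotheses with error at most $1/10+1/50+e^{-4}+e^{-128}<1/5$.

Define a *look* at a block to return its column $j$ with probability $\theta_j/(2\kappa)$. A draw is a look at a uniformly random block. A test of $j$ can be simulated as follows: with probability $2\kappa$, look at the block of $j$ and report whether $j$ appears; otherwise report failure.

The first look at a block is uniform on its two columns, whether or not the block is lopsided. At the second look, reveal whether it is lopsided. This bit and the first look determine the block's values, so later looks carry no further information. The hypothesis thus enters the simulation only through $R$ revealed bits, where $R$ is the number of blocks looked at more than once. Each bit has divergence at most $4\varepsilon^2/(1/4-\varepsilon^2)\le22\varepsilon^2$. Therefore $\mathbb ER=\Omega(s)$ under the first hypothesis.

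A block that is looked at twice receives either a look from a test or two draws. Hence
$$\mathbb ER\le2\kappa T'+T'^2/(4M).$$
It follows that $T=\Omega(\min\{s/\kappa,\sqrt{Ms}\})$. $\square$

### B. Zero error

An exact sampler must allow for a large entry that it has not yet seen. This alone forces the full cost of rejection.

**Theorem 7.** *Take any rational $\theta$ with $\kappa\le1/2$ and $\kappa\rho\ge1$, and let $s\ge2\kappa^2\rho^2$. Append $\lceil20s/\kappa\rceil$ zero columns. Every probe algorithm with zero error on all inputs makes at least $s/(16\kappa)$ expected probes on this input.*

*Proof.* The hypotheses give $D\ge1$, $\omega\ge2$ and $s\ge2D$. Let $T$ be the expected number of probes, and assume $T<s/\kappa$.

With probability at least $3/4$, the algorithm halts within $4T$ probes. Such a run tests or outputs at most $4T+s$ columns, which is at most a quarter of the number appended. So for some appended column $z$, the following event $\mathcal E$ has probability at least $1/2$: the algorithm halts within $4T$ probes and neither tests nor outputs $z$.

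Define $\theta'_z=1$ and $\theta'_j=(1-1/\omega)\theta_j$ for $j\ne z$. This leaves $\omega$, and hence all prior information, unchanged. Every answer to a draw, or to a test of $j\ne z$, is at least $1-1/\omega$ times as likely under $\theta'$ as under $\theta$. Thus
$$\Pr_{\theta'}[\mathcal E]\ge\tfrac12(1-1/\omega)^{4T}\ge2^{-1-8T/\omega}.$$
On the other hand, $s$ exact samples for $\theta'$ avoid $z$ with probability at most $(1+1/D)^{-s}\le2^{-s/D}$. Comparing the bounds,
$$T\ge\frac\omega8\Big(\frac sD-1\Big)\ge\frac{\omega s}{16D}=\frac{s}{16\kappa}.\qquad\square$$

## VI. Application to four-cycles

Let $G$ be a simple graph with $N$ edges and $F$ four-cycles, where a four-cycle has four distinct vertices. We now seek a bound that does not involve $\kappa$ or $\rho$.

### A. Degree ordering

Following Chiba and Nishizeki [7], order the vertices by degree, breaking ties arbitrarily, and write $\prec$ for the order. For $x=(i,j)$ with $j\prec i$, let $\Omega_x$ consist of the paths $(i,k,j)$ with $k\prec i$, each of weight 1. Set $\Delta_x=\deg j$.

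A test picks a uniform neighbor $k$ of $j$ and checks that $(i,k,j)\in\Omega_x$. For a directed edge $(j,k)$, the admissible vertices $i$ form a suffix of the sorted adjacency list of $k$. Weighting the edge by the length of this suffix, times $\deg j$ for a biased draw, implements the draws. Preprocessing takes $O(N)$ time, and all wedges can be listed in $O(N+S_1)$ time.

Call a diamond *proper* if its two wedges differ. Every four-cycle corresponds to exactly two proper diamonds, with $i$ as its last vertex in the order. Hence $S_2=S_1+2F$.

**Lemma 8.** *If $S_2\ge1$, then $P\le2N\sqrt{S_2}$ and $S_1\le5NS_2^{1/4}$. Consequently $\rho\le3N^{2/3}$, and $S_1>25N^{4/3}$ implies $S_2\ge25S_1$.*

*Proof.* Let $V_z$ be the set of vertices of degree at least $z$. A pair $x$ lies in $V_z\times V_z$ for exactly $\Delta_x$ positive integers $z$. By Cauchy–Schwarz,
$$P=\sum_{z\ge1}\ \sum_{x\in V_z\times V_z}c_x\le\sum_{z\ge1}|V_z|\sqrt{S_2}=2N\sqrt{S_2}.$$

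Let $h_k$ count the neighbors of $k$ that follow it in the order, and put $Q=\sum_kh_k\deg k\ge S_1$. Any two such neighbors form a wedge through $k$ with $\Delta_x\ge\deg k$. Thus $\sum_k\binom{h_k}2\deg k\le P$, and Cauchy–Schwarz gives
$$Q^2\le2N\sum_kh_k^2\deg k\le2N(Q+2P).$$
Therefore $S_1\le2N+2\sqrt{NP}\le5NS_2^{1/4}$.

Since $S_1\le S_2$, we have $\rho\le\sqrt{S_2}$. Also $\rho^2\le25N^2/\sqrt{S_2}$, so $\rho^3\le25N^2$. Finally, $S_2\ge(S_1/5N)^4$, which exceeds $25S_1$ when $S_1>25N^{4/3}$. $\square$

In particular $S_1=O(N^{4/3}+F)$, so grouping the wedges by pair lists all four-cycles in $O(N^{4/3}+F)$ time. This recovers the listing bound of [8], [9].

The lemma also gives the baseline quoted in the introduction. Listing wedges costs $O(NS_2^{1/4})$, and plain trials cost $O(sN/\sqrt{S_2})$. The smaller of the two is $O(Ns^{1/3})$.

### B. Listing the heavy pairs

With access to the graph, we can replace the tests of heavy pairs by explicit lists. We use random coloring, as in [17].

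**Lemma 9.** *Given an integer $g\ge1$ and $\beta\in(0,1/2]$, we can find subsets $\Omega'_x\subseteq\Omega_x$ in expected time $O((N^{4/3}+S_2/g)\log(N/\beta))$. With probability at least $1-\beta$, they satisfy $\Omega'_x=\Omega_x$ for all $x$ with $c_x>g$.*

*Proof.* Color the vertices independently and uniformly with $g$ colors. For each nonempty color class, form the bipartite graph between a copy of the class and a copy of all vertices, with adjacency inherited from $G$. These graphs have $2N$ edges in total. Their four-cycles correspond to four-cycles of $G$ with a specified monochromatic opposite pair, so their expected number is $2F/g$.

List these cycles in expected time $O(N^{4/3}+S_2/g)$. Whenever one forms a proper diamond of $G$, record both of its wedges.

If $c_x>g$, a given wedge of $\Omega_x$ is recorded unless no other wedge of $\Omega_x$ has a middle vertex of the same color. This has probability at most $(1-1/g)^g\le1/e$. Repeat $\lceil\ln(S_1/\beta)\rceil$ times and take a union bound over the $S_1=O(N^2)$ wedges. $\square$

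### C. The sampling bound

**Theorem 10.** *Let $G$ have $N$ edges and at least one four-cycle, and let $\delta\in(0,1/2]$. We can output $s$ four-cycles, jointly within distance $\delta$ of independent uniform ones, in expected time*
$$O(N^{4/3}+N^{1/2}s^{2/3}+s)\cdot\mathrm{polylog}(Ns/\delta).$$

*Proof.* If $S_1\le25N^{4/3}$, list all wedges. For each sample, choose $x$ proportionally to $\binom{c_x}2$, and then two distinct wedges of $\Omega_x$. This is exact and takes $O(N^{4/3}+s)$ time.

Otherwise, Lemma 8 shows that at least $24/25$ of the diamonds are proper. Run Algorithm 3, keeping only proper diamonds, with step 2 replaced as follows. As before, write $y=\sigma S_2/s$. In every round,
$$\sqrt\sigma S_1=\rho\sqrt{sy}=O(N^{4/3}+sy).$$

*Case $\sigma\le s^{-1/3}$.* Run Round, whose error is at most $2^{-r}\delta/16$. Since $\eta=\sqrt{s/(\sigma P)}$, the two remaining terms in Lemma 4 sum to $(1+y)\sqrt{s\sigma P}$. By Lemma 8,
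$$s\sigma P\le2Ns\sigma\sqrt{ys/\sigma}\le2Ns^{4/3}\sqrt y.$$

*Case $\sigma>s^{-1/3}$.* Apply Lemma 9 with
$$g=\Big\lceil\frac{s^{1/3}}{\sigma\sqrt N}\Big\rceil,\qquad\beta=2^{-r}\delta/16.$$
For each $x$ with $|\Omega'_x|>g$, output $\mathrm{Poi}(\sigma|\Omega'_x|^2)$ independent uniform ordered pairs of wedges from $\Omega'_x$. For the other pairs, put $\ell=8L(\sqrt\sigma+\sigma g)$. Generate two independent sets of $\mathrm{Poi}(\ell S_1)$ draws, and run Match on the resulting $\ell$-samples.

If the listing succeeds, the pairs with $c_x>g$ are sampled exactly and all others satisfy Lemma 1. The error of the round is thus at most $\beta+2\sigma S_2e^{-L}\le2^{-r}\delta/8$.

In this case $S_2\le ys^{4/3}$, so Lemma 8 gives $S_1\le5Ns^{1/3}y^{1/4}$. Apart from $N^{4/3}$, $\sqrt\sigma S_1$ and logarithms, the costs are
$$S_2/g\le y\sqrt N\,s^{2/3},\qquad\sigma S_2=ys,\qquad\sigma gS_1\le ys+5\sqrt N\,s^{2/3}y^{1/4}.$$
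These bounds hold whether or not the listing succeeds.

In both cases the round costs $O((1+y)^{5/4}(N^{4/3}+N^{1/2}s^{2/3}+s))$, up to factors polynomial in $r$ and $\log(Ns/\delta)$. Lemma 3 proves correctness. Lemma 8 gives $1/\kappa\le2N$, so $r^*=O(\log N)$, and $y<64$ in all rounds up to $r^*$. Round $r^*+j$ has $y<64\cdot2^j$ and is executed with probability at most $4^{-j}$. Summing gives the theorem. $\square$

We do not know whether the term $N^{1/2}s^{2/3}$ can be removed. Theorem 6 does not settle this, because Lemma 9 uses the middle vertices of wedges.

## References

[1] G. Ballard, T. G. Kolda, A. Pinar and C. Seshadhri, "Diamond sampling for approximate maximum all-pairs dot-product (MAD) search," ICDM, 2015. arXiv:1506.03872.

[2] E. Cohen and D. D. Lewis, "Approximating matrix multiplication for pattern recognition tasks," *J. Algorithms* 30(2), 1999.

[3] S. S. Lorenzen and N. Pham, "Revisiting wedge sampling for budgeted maximum inner product search," ECML PKDD, 2020.

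[4] M. Jha, C. Seshadhri and A. Pinar, "Path sampling: A fast and provable method for estimating 4-vertex subgraph counts," WWW, 2015.

[5] K. Kim, J. Ha, G. Fletcher and W.-S. Han, "Guaranteeing the Õ(AGM/OUT) runtime for uniform sampling and OUT size estimation over joins," arXiv:2304.00715.

[6] R. Wang and Y. Tao, "Join sampling under acyclic degree constraints and (cyclic) subgraph sampling," arXiv:2312.12797.

[7] N. Chiba and T. Nishizeki, "Arboricity and subgraph listing algorithms," *SIAM J. Comput.* 14(1), 1985.

[8] A. Abboud, S. Khoury, O. Leibowitz and R. Safier, "Listing 4-cycles," arXiv:2211.10022.

[9] C. Jin and Y. Xu, "Removing additive structure in 3SUM-based reductions," STOC, 2023.

[10] "Exact probability powering from samples alone at the collision scale," arXiv:2612.47133.

[11] R. Bhattacharjee, E. N. Epperly, C. Musco and A. Tian, "Fast length-squared sampling for positive-semidefinite matrices," arXiv:2608.12503.

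[12] T. Eden, S. Mossel and R. Rubinfeld, "Sampling multiple edges efficiently," arXiv:2008.08032.

[13] Y. Fei, "Testing properties of edge distributions," arXiv:2603.22702.

[14] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.* 4(2), 1994.

[15] N. Alon, R. Yuster and U. Zwick, "Finding and counting given length cycles," *Algorithmica* 17(3), 1997.

[16] M. D. Vose, "A linear algorithm for generating random numbers with a given distribution," *IEEE Trans. Softw. Eng.* 17(9), 1991.

[17] R. Pagh and C. E. Tsourakakis, "Colorful triangle counting and a MapReduce implementation," *Inf. Process. Lett.* 112(7), 2012.
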